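# Linear Contextual Bandits with Hybrid Payoff: The Price of Not Knowing What to Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hybrid linear contextual bandit, some reward coefficients are common to all $K$ arms and the others belong to individual arms. Existing hybrid algorithms must be told which features need arm-specific coefficients. We study the cost of learning this from rewards. There are $d_1$ shared coefficients, the arm-specific coefficients sit on an unknown set of $d_2$ features, and contexts are i.i.d. from an arbitrary unknown distribution. We make no diversity or eigenvalue assumption. We give an algorithm whose leading regret term is $\tilde O\big(\sqrt{d_2T(d_1+Kd_2+K(d_1d_2)^{1/4})}\big)$. Under explicit size conditions, we prove a lower bound that matches it up to $\sqrt{d_2}$ and logarithms. For polylogarithmic $d_2$, the minimax regret is then
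$$\tilde\Theta\big(\sqrt{d_1T}+d_1^{1/8}\sqrt{KT}\big).$$
For example, suppose there are $5K$ features and one unknown feature has arm-specific coefficients. The minimax regret is $\tilde\Theta(K^{5/8}\sqrt T)$. Earlier methods give $\tilde O(K\sqrt T)$, and a learner told the feature incurs $\tilde\Theta(\sqrt{KT})$.

**Keywords:** Linear Contextual Bandits, Hybrid Payoff, Unknown Sharing Structure, Minimax Regret

## 1 Introduction

The hybrid model of Li et al. (2010) writes the mean reward of an arm as the sum of two linear terms. One has coefficients common to all arms, and the other has coefficients private to the arm. A news recommender can then learn most effects from its whole traffic and only a few separately for each article. Das and Sinha (2024) analyzed optimistic algorithms for this model under a diversity assumption. Their experiments show that the best way to pool data depends strongly on how the parameters divide between the two terms.

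Both papers take this division as an input, although a practitioner rarely knows it. Wrongly declaring a coefficient shared can cause linear regret, and declaring every coefficient arm-specific gives up the benefit of pooling. We ask how much of that benefit survives when the division must be learned.

Let $d_1$ be the number of shared coefficients. Suppose that $p$ features could have arm-specific coefficients, and that an unknown set of $d_2$ of them do. If the set is known, the minimax regret is $\tilde\Theta(\sqrt{dT})$, where $d:=d_1+Kd_2$.

### 1.1 Our Contributions

1. We give an algorithm, `HySelect`, with leading regret term $\tilde O\big(\sqrt{d_2T(d+K(d_1d_2)^{1/4})}\big)$ for every i.i.d. context distribution (Theorem 1). Without distributional conditions, the best earlier guarantees we know are $\tilde O(\sqrt{KdT})$ and $\tilde O(\sqrt{(d_1+Kp)T})$.

2. We prove the lower bound $\tilde\Omega\big(\sqrt{T(d+Kd_1^{1/4}d_2^{3/4})}\big)$ (Theorem 2). Hiding the identity of a single feature, which is only $\log_2p$ bits, can therefore increase the regret by a polynomial factor.

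3. For polylogarithmic $d_2$, the two bounds determine the minimax regret up to logarithms (Corollary 3). This includes the case of one feature vector with an unknown division into shared and arm-specific coordinates.

### 1.2 Additional Remarks on Contributions

**The exponent $1/8$:** Arm-specific coefficients can cancel a change in the shared parameter on every arm but one. The learner must then search $K$ arms for a signal in $q$ dimensions, which costs regret $\sqrt{KT\sqrt q}$. Our lower bound arranges such a cancellation with $q$ about $\sqrt{d_1}$. Our upper bound shows that, after doubling the number of shared parameters, every test can be run in about $\sqrt{d_1d_2}+d_2$ dimensions.

**Unequal exploration:** A wrong model may be slightly wrong on every arm, with different arms affected in different contexts. Such errors add up in the regret but are hard to see under uniform exploration. We detect them by exploring small random subsets of arms much more heavily than the rest.

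**Limitations:** For large $d_2$, a gap of up to $\sqrt{d_2}$ remains. The algorithm knows $d_2$ and enumerates supports, so its running time is polynomial only for constant $d_2$. Our results are theoretical, and we report no experiments.

### 1.3 Related Work

With the arm-specific features known, Das and Sinha (2024) obtain $\tilde O(\sqrt{KdT})$ for `LinUCB` and $\tilde O(\sqrt{K(d_1+d_2)T})$ for `DisLinUCB` under diversity. `SupLinUCB` (Chu et al., 2011) gives $\tilde O(\sqrt{dT})$ in that setting. If all $p$ candidates are made arm-specific, it gives $\tilde O(\sqrt{(d_1+Kp)T})$. Jin (2026) treats adaptively chosen action sets with known features.

Algorithms for general reward classes (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) apply to our problem and give $\tilde O(\sqrt{KdT})$. Moradipari et al. (2022) select among $M$ feature maps with regret $\tilde O(\sqrt{KdT\log M})$, and Tirinzoni et al. (2023) study the instance-dependent cost of such selection. Lasso and multitask methods (Bastani and Bayati, 2020; Huang et al., 2023; Kassraie et al., 2023) exploit unknown sparse structure under compatibility or eigenvalue conditions.

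Several of our tools come from earlier work.

- Inverse-gap exploration is due to Abe and Long (1999). Its use in epochs follows Simchi-Levi and Xu (2022).
- Foster et al. (2019) used the fact that misspecification can be detected at square-root cost in the dimension.
- Sampling subsets at dyadic scales is Levin's work-investment strategy (see Goldreich, 2014).
- Our removal of rare contexts follows Dunagan and Vempala (2004). Our halving step resembles that of Cohen et al. (2015).
- The lower bound uses the polynomial designs of Nisan and Wigderson (1994) and the mixture method from signal detection (see Ingster et al., 2010).

## 2 Problem Formulation

**Notations:** Let $K\ge2$, $d_1\ge1$ and $1\le d_2\le p$. Put $D=d_1+p$ and $\ell=\lceil\log(2KDT)\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$, and $C$ is a universal constant that may change between uses. For a subspace $U$, $\mathbf P_U$ is the orthogonal projection onto $U$, and $\mathbf P_U^\perp=\mathbf I-\mathbf P_U$.

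**Hybrid rewards with unknown support:** A context $c$ consists of features $x_i\in\mathbb R^{d_1}$ and $z_i\in\mathbb R^p$ for each arm $i\in[K]$. The mean reward is
$$f_i(c)=\langle x_i,\theta^*\rangle+\langle z_i,\beta_i^*\rangle .$$
All the $\beta_i^*$ are supported in one unknown set $S^*\subseteq[p]$ of size $d_2$. In round $t$, the learner sees $c_t$, plays $i_t$ and receives $r_t=f_{i_t}(c_t)+\eta_t$. With $\Delta_i(c)=\max_jf_j(c)-f_i(c)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{i_t}(c_t).$$

We call the case $z_i=x_i$ the *unknown split* problem. There, the arms' coefficient vectors agree outside $d_2$ unknown coordinates.

**Assumption 1 (Stochastic contexts).** The contexts are i.i.d. from an unknown distribution $\mathcal D$. Given $(c_t,i_t)$, the noise is drawn independently of the past, with mean zero and variance at most one.

**Assumption 2 (Boundedness).** The vectors $x_i,z_i,\theta^*,\beta_i^*$ have Euclidean norm at most one.

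**Reduction to a common parameter space:** Write $y_i(c)=(x_i,z_i)$ and $v_i^*=(\theta^*,\beta_i^*)$, so that $f_i(c)=y_i(c)^\top v_i^*$. Let $V=V_1\oplus\dots\oplus V_K$, where each $V_i$ is a copy of $\mathbb R^D$. Define
$$X=\{((\theta,0))_{i\in[K]}:\theta\in\mathbb R^{d_1}\},\qquad Z_S=\{((0,\beta_i))_{i\in[K]}:\operatorname{supp}\beta_i\subseteq S\}.$$
Then $v^*\in X+Z_{S^*}$. A subspace $U$ is *$s$-local* if $U=\bigoplus_iU_i$ with $U_i\subseteq V_i$ and $\dim U_i\le s$. A *support* is a subset of $[p]$ of size $d_2$.

## 3 Algorithms and Analysis

Section 3.1 presents `HySelect` and its guarantee. Section 3.2 describes its subroutine `Audit`, and Section 3.3 states the lower bound. Throughout,
$$\Psi=d_2\big(d+K(d_1d_2)^{1/4}\big).$$

### 3.1 `HySelect`

The algorithm keeps a reward estimate $\hat f$, which is fixed within each epoch. It collects data through *probes*. Given weights $\omega_i(c)\in[0,1]$, a probe of arm $i$ *succeeds* with probability $\omega_i(c)$, in which case arm $i$ is played and its reward is recorded. Otherwise an arm that is greedy for $\hat f$ is played, and its reward is ignored.

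> **Algorithm 1: `HySelect`**
>
> Set $\hat f\equiv0$. For $n=2,4,8,\dots$, run the following epoch, stopping when $T$ rounds have elapsed.
>
> 1. Set $\delta=\ell^3\sqrt{\Psi/n}$, $\hat\Delta_i=\max_j\hat f_j-\hat f_i$, $\omega_i=\delta/(\delta+\hat\Delta_i)$ and $R_0(c)=[K]$.
> 2. For $j=0,\dots,\lfloor\log_2K\rfloor$:
>    - Run `Audit` with size $n$, sets $R_j(c)$ and weights $\omega_i(c)\mathbf 1\{i\in R_j(c)\}$. It returns functions $\tilde f^j$ and $w^j$.
>    - Let $R_{j+1}(c)$ be the $\lfloor|R_j(c)|/2\rfloor$ arms of $R_j(c)$ with the largest $\omega_i(c)w_i^j(c)^2$.
> 3. For $i\in R_j(c)\setminus R_{j+1}(c)$, set $\hat f_i(c)$ to $\tilde f_i^j(c)$, clipped to $[-2,2]$.

*Step 2* keeps the estimates for the better understood half of the arms and passes the other half on for more exploration.

**Theorem 1 (Regret of `HySelect`).** *Under Assumptions 1 and 2, for every $T$,*
$$\mathrm{Reg}(T)\le C\ell^4\sqrt{d_2T\big(d_1+Kd_2+K(d_1d_2)^{1/4}\big)}+C\ell^7KDd_2 .$$

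The second term is absorbed by the first, up to logarithms, once $T\ge KD^2$. The proof is in Appendix A.

### 3.2 `Audit`

The inputs are $n$, sets $R(c)$ of a common size $k$, and weights that vanish outside $R(c)$. The *levels* are $u=1,2,4,\dots,2^{\lceil\log_2K\rceil}$, and $L$ is their number. For a sufficiently large universal integer $C_0$, set
$$B=C_0\ell,\quad H=C_0d_2\ell,\quad N=2B(H+1),\quad \kappa=\frac1{C_0\ell},\quad \sigma^2=76L,$$
$$\varepsilon^2=\frac1{2Kn},\qquad q=2\sqrt{d_1d_2\log(1+2Kn)}+2d_2 .$$

We use one elementary test. Its inputs are vectors $a_1,\dots,a_{2B}$, an operator $0\preceq\mathbf Q\preceq\mathbf I$ and a number $m\ge\max(1,\operatorname{tr}\mathbf Q)$. We say that $\mathrm{Test}(a_b,\mathbf Q,m)$ *fires* if at least half of the $B$ products $\langle a_{2j-1},\mathbf Qa_{2j}\rangle$ exceed $4\sqrt m$.

> **Algorithm 2: `Audit`**
>
> **1. Sample.** For each *repetition* $r=0,\dots,H$ and level $u$, independently draw a uniform set $J_u^r$ of $\min(u,K)$ arms. Each repetition has $2B$ *batches*. Assign each of $n$ rounds independently and uniformly to one of the $N$ batches.
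>
> In a round of repetition $r$, with probability $1/2$ probe a uniform arm of $R(c)$. Otherwise choose a uniform level $u$ and probe a uniform arm of $J_u^r$. An arm $i\in R(c)$ is thus probed with probability
> $$\pi_i^r=\frac1{2k}+\frac1{2L}\sum_u\frac{\mathbf 1\{i\in J_u^r\}}{|J_u^r|}.$$
> Then play greedily for $n$ further rounds, and keep their contexts for *validation*.
>
> **2. Estimate.** Let $\mathbf A_{i,t}=\omega_i(c_t)y_i(c_t)y_i(c_t)^\top$. For a batch $b$ of repetition $r$, put
> $$\mathbf G_{b,i}=\frac{\mathbf I}K+\sum_{t\in b}\mathbf A_{i,t},\qquad \hat v_{b,i}=\frac{\mathbf G_{b,i}^{-1}}{\pi_i^r}\sum_{\substack{t\in b:\ \text{successful}\\ \text{probe of }i}}r_t\,y_i(c_t).$$
>
> **3. Choose an inner product.** For $I\subseteq[n]$, let $\mathbf G_i(I)=\mathbf I/K+N^{-1}\sum_{t\in I}\mathbf A_{i,t}$. Call $I$ *stable* for arm $i$ if $\operatorname{tr}(\mathbf G_i(I)^{-1}\mathbf A_{i,t})\le2\kappa$ for all $t\in I$. Unions of stable sets are stable. Let $\mathbf G_i$ be the matrix of the largest stable set. From now on, $V$ carries the inner product $\langle a,a'\rangle=\sum_ia_i^\top\mathbf G_ia'_i$.
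>
> **4. Localize.** For a subspace $Y$, let $W(Y)$ be spanned by the left singular vectors of $\mathbf P_Y^\perp|_X$ with singular value at least $\varepsilon$. Start from $Y=\{0\}$. While some $2d_2$-local $Z$ has $\operatorname{tr}(\mathbf P_{W(Y)}\mathbf P_{Y+Z})>q$, replace $Y$ by $Y+Z$. At the end, put $W=W(Y)$ and, for each support $S$,
> $$F_S=W+\mathbf P_YX+Z_S .$$
>
> **5. Select.** Discard $S$ if, for some support $S'$, at least $H/3$ of the repetitions $1,\dots,H$ object to $(S,S')$, as defined below. Choose a surviving support $\hat S$, or any support if none survives.
>
> **6. Fit.** Return $\tilde f_i(c)$, the median of $y_i(c)^\top(\mathbf P_{F_{\hat S}}\hat v_b)_i$ over the batches of repetition $0$. Also return $w_i(c)=12\sigma s_i(c)$, with $s_i$ computed for $\hat S$ as below.

To define the objections, fix supports $S,S'$, possibly equal. Let $\boldsymbol\Pi=\mathbf P_{F_S}$, and let $\boldsymbol\Pi_{ii}$ be its diagonal block on $V_i$. Let $\phi_i(c)=\mathbf G_i^{-1}y_i(c)\in V_i$, so that $\langle\phi_i(c),a\rangle=y_i(c)^\top a_i$. Put
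$$\hat e_b=(\mathbf I-\boldsymbol\Pi)\hat v_b,\qquad s_i(c)=\sqrt k\,\|\boldsymbol\Pi\phi_i(c)\|,\qquad \mathbf M_{i,u}=u\mathbf I+k\boldsymbol\Pi_{ii},$$
$$U=Y+Z_S+Z_{S'},\qquad E=(W+U)\cap W^\perp .$$
Repetition $r$ *objects* to $(S,S')$ if any of the following tests fires on its $2B$ batches.

- **Global:** $\mathrm{Test}\big(\hat e_b/(\sigma\sqrt k),\ \mathbf P_E\mathbf P_U^\perp\mathbf P_E,\ q\big)$.
- **Local:** for each $u$ and $i\in J_u^r$, $\mathrm{Test}\big(\mathbf M_{i,u}^{-1/2}\hat e_{b,i}/\sigma,\ \mathbf Q,\ q\big)$, where $\mathbf Q$ projects onto $\mathbf M_{i,u}^{-1/2}U_i$.
- **Pointwise:** for each $u$, $i\in J_u^r$ and validation context $c$ with $s_i(c)>0$, the scalar test
$$\mathrm{Test}\Big(\frac{\langle\phi_i(c),k\boldsymbol\Pi_{ii}\mathbf M_{i,u}^{-1}\hat e_{b,i}\rangle}{\sigma s_i(c)},\ 1,\ 1\Big).$$

**Remark.** *Step 4* is the main new ingredient. The space $Y$ can have nearly $Kq$ dimensions, too many to estimate. We use it only to cut the shared space into two pieces, which receive separate parameters. The fitted model has dimension at most $2d$. Its error is $q$-local apart from a part measured by an operator of trace at most $q$.

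### 3.3 Lower Bound

**Theorem 2.** *Let $p\ge Kd_2$ and $T\ge400Kd_2D^2$. Suppose that $d_2\ge\log_2K$ or $d_1\ge4K$. For every algorithm, there is an instance satisfying Assumptions 1 and 2, with standard Gaussian noise, on which*
$$\mathrm{Reg}(T)=\tilde\Omega\Big(\sqrt{T\big(d_1+Kd_2+Kd_1^{1/4}d_2^{3/4}\big)}\Big).$$

**Corollary 3.** *Let $d_2$ be at most a fixed power of $\ell$. Under the conditions of Theorem 2, the minimax regret is*
$$\tilde\Theta\big(\sqrt{d_1T}+d_1^{1/8}\sqrt{KT}\big).$$
*The same rate holds for the unknown split problem whenever $d_1\ge5Kd_2$ and $T\ge400Kd_2d_1^2$.*

Both proofs are in Appendix B.

## 4 Conclusion and Future Work

Much of the benefit of a hybrid model can be obtained without knowing which features are arm-specific and without diverse contexts. When such features are few, the remaining cost is the term $d_1^{1/8}\sqrt{KT}$, and it is unavoidable.

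The exact dependence on $d_2$ remains open. So does the optimal rate for the unknown split problem with far fewer features than arms, where our construction does not fit. It would also be useful to know when the enumeration of supports can be avoided.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- N. Das and G. Sinha. Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131, 2024.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
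- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.
- X. Huang, K. Xu, D. Lee, H. Hassani, H. Bastani and E. Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.
- Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- P. Kassraie, N. Emmenegger, A. Krause and A. Pacchiano. Anytime model selection in linear bandits. *NeurIPS*, 2023.
- L. Li, W. Chu, J. Langford and R. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
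- A. Moradipari, B. Turan, Y. Abbasi-Yadkori, M. Alizadeh and M. Ghavamzadeh. Feature and parameter selection in stochastic linear bandits. *ICML*, 2022.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- A. Tirinzoni, M. Pirotta and A. Lazaric. On the complexity of representation learning in contextual linear bandits. *AISTATS*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Regret Analysis of `HySelect`

### A.1 Proof of Theorem 1

The following guarantee is proved in Appendix A.2.

**Lemma 4.** *Run `Audit` on fixed inputs with $n\le T$, and let $c\sim\mathcal D$ be independent of the run. There are an event $\mathcal G$ and random variables $g_1,\dots,g_K$ such that:*

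1. *On $\mathcal G$, $|\tilde f_i(c)-f_i(c)|\le w_i(c)+|g_i|$ for all $i$.*
2. *$\mathbb E\big[\mathbf 1_{\mathcal G}\sum_i\omega_i(c)\,(w_i(c)^2/k+g_i^2)\big]\le C\ell^5\Psi/n$.*
3. *$\mathbb P(\mathcal G^c)\le C\ell^4KDd_2/n$.*

**One epoch.** Consider a completed epoch and a fresh context. Apply Lemma 4 to each call, conditionally on the earlier data. An arm $i\in R_j\setminus R_{j+1}$ satisfies
$$\omega_i(w_i^j)^2\le\frac2{|R_j|}\sum_{a\in R_j}\omega_a(w_a^j)^2 .$$
Let $\hat f^+$ be the new estimate. Since $|f_i|\le2$, clipping does not increase its error. Summing over the calls gives a variable $\zeta\ge0$ with $\mathbb E\zeta\le C\delta^2$ such that
$$\omega_i(\hat f_i^+-f_i)^2\le\zeta\quad\text{for all }i,\tag{1}$$
except with probability $\gamma/n$, where $\gamma=C\ell^5KDd_2$.

**Regret of one round.** Define
$$\xi(c)=\max_i\big(|\hat f_i(c)-f_i(c)|-\Delta_i(c)/4\big)\in[0,4].$$
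Then $|\max_i\hat f_i-\max_if_i|\le\xi$, and so
$$\tfrac34\Delta_i-2\xi\le\hat\Delta_i\le\tfrac54\Delta_i+2\xi.\tag{2}$$
The played arm has expected estimated gap at most $\max_i\omega_i\hat\Delta_i\le\delta$. By (2), every round has expected regret at most $2\delta+3\mathbb E\xi$.

**Recursion.** When (1) holds, the AM–GM inequality and (2) give
$$|\hat f_i^+-f_i|\le\sqrt{\frac{\zeta(\delta+\hat\Delta_i)}\delta}\le\frac{\delta+\hat\Delta_i}8+\frac{2\zeta}\delta\le\frac{\Delta_i}4+\frac\xi4+\frac\delta8+\frac{2\zeta}\delta .$$
Let $a_n$ and $\delta_n$ be the values of $\mathbb E\xi$ and $\delta$ in epoch $n$. We obtain $a_{2n}\le a_n/4+C\delta_n+4\gamma/n$. Multiplying by $2n$ and summing over epochs yields
$$\sum_nna_n\le C\sum_n(n\delta_n+\gamma).$$
There are $O(\ell)$ epochs, each with $n\le2T$ and length $O(n\ell)$. The total regret is therefore at most $C\ell(\ell^3\sqrt{\Psi T}+\ell\gamma)$. ∎

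### A.2 Supporting Lemmas for A.1

Norms, projections and traces on $V$ refer to the inner product of *Step 3*. We twice use the following consequence of concavity, valid for positive definite matrices:
$$\log\det\mathbf A-\log\det\mathbf A'\ge\operatorname{tr}\big(\mathbf A^{-1}(\mathbf A-\mathbf A')\big).\tag{3}$$

**Lemma 5.** *There is a set $O$ of contexts, determined by $\mathcal D$ and the inputs, with $\mathcal D(O)\le C\ell^4KDd_2/n$. With probability at least $1-2/T$ over the contexts and batch assignments, $\mathbf G_{b,i}\succeq\mathbf G_i/2$ for all $b,i$, and*
$$\mathbb E_c\Big[\mathbf 1\{c\notin O\}\sum_i\omega_i(c)(y_i(c)^\top a_i)^2\Big]\le\frac{2N}n\|a\|^2\quad\text{for all }a\in V.\tag{4}$$

*Proof.* Fix $i$. For a set $O_i$ of contexts, let
$$\boldsymbol\Sigma=\frac{\mathbf I}K+\frac nN\,\mathbb E\big[\mathbf 1\{c\notin O_i\}\,\omega_iy_iy_i^\top\big].$$
Start with $O_i=\emptyset$. Repeatedly add to it all contexts with $\omega_iy_i^\top\boldsymbol\Sigma^{-1}y_i>\kappa$, and pass to the limit. By (3), adding mass $\alpha$ lowers $\log\det\boldsymbol\Sigma$ by at least $\kappa n\alpha/N$. The total decrease is at most $D\log(1+2Kn)$, so
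$$\mathcal D(O_i)\le\frac{ND\log(1+2Kn)}{\kappa n}.$$
In the limit, $\omega_iy_i^\top\boldsymbol\Sigma^{-1}y_i\le\kappa$ outside $O_i$. Take $O=\bigcup_iO_i$.

Let $I_0=\{t\le n:c_t\notin O_i\}$. After whitening by $\boldsymbol\Sigma$, Lemma 10 gives $\mathbf G_i(I_0)\succeq\boldsymbol\Sigma/2$, except with probability $De^{-1/(8\kappa)}$. On this event $I_0$ is stable, so $\mathbf G_i\succeq\boldsymbol\Sigma/2$. These inequalities for all $i$ imply (4).

Now condition on the contexts. Each round of the largest stable set joins batch $b$ independently with probability $1/N$. After whitening by $\mathbf G_i$, its matrix $\mathbf A_{i,t}$ has norm at most $2\kappa$. Lemma 10 gives $\mathbf G_{b,i}\succeq\mathbf G_i/2$, except with probability $De^{-1/(16\kappa)}$. A union bound over $b$ and $i$ completes the proof. ∎

**Lemma 6 (Localization).** *Step 4 terminates, and the following hold.*

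1. *For all $S,S'$, the space $U$ is $q$-local and $\operatorname{tr}(\mathbf P_E\mathbf P_U^\perp\mathbf P_E)\le q$.*
2. *Each $F_S$ has dimension at most $2d$.*
3. *The vector $v^\circ=\mathbf P_{F_{S^*}}v^*$ satisfies $\|v^\circ-v^*\|\le1$.*

*Proof.* Let $\mathbf J:\mathbb R^{d_1}\to X$ be an isometry, and define
$$\Phi(Y)=\log\det\big(\varepsilon^2\mathbf I+\mathbf J^*\mathbf P_Y^\perp\mathbf J\big).$$
Its values lie in an interval of length $\Gamma=d_1\log(1+2Kn)$. Put $\mathbf A=\mathbf P_Y^\perp\mathbf J$. For $Y'\supseteq Y$, we have $\mathbf J^*(\mathbf P_Y^\perp-\mathbf P_{Y'}^\perp)\mathbf J=\mathbf A^*\mathbf P_{Y'}\mathbf A$. By (3),
$$\Phi(Y)-\Phi(Y')\ge\operatorname{tr}\big(\mathbf P_{Y'}\mathbf A(\varepsilon^2\mathbf I+\mathbf A^*\mathbf A)^{-1}\mathbf A^*\big)\ge\tfrac12\operatorname{tr}(\mathbf P_{Y'}\mathbf P_{W(Y)}).$$
The loop therefore runs at most $2\Gamma/q$ times. Each pass adds at most $2d_2$ dimensions per arm, so
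$$\dim U_i\le2d_2(2\Gamma/q+1)\le q .$$

Next, $\mathbf P_E=\mathbf P_{W+U}-\mathbf P_W$. The stopping condition gives
$$\operatorname{tr}(\mathbf P_E\mathbf P_U^\perp)=\dim(W+U)-\dim U-\dim W+\operatorname{tr}(\mathbf P_W\mathbf P_U)\le q .$$
This proves the first claim. The second holds because $W$ and $\mathbf P_YX$ each have dimension at most $d_1$.

For the third, let $a=((\theta^*,0))_i\in X$. Then $\|a\|^2\le2Kn$. The vector $\mathbf P_Y^\perp a$ is within $\varepsilon\|a\|\le1$ of $W$. Since $\mathbf P_Ya\in\mathbf P_YX$ and $v^*-a\in Z_{S^*}$, the claim follows. ∎

In the next two lemmas, we condition on all $2n$ contexts and the batch assignments, and assume the event of Lemma 5. The subspaces and $v^\circ$ are then fixed, and the repetitions are independent.

**Lemma 7.** *Condition also on the sets $J_u^r$. The errors $\nu_b=\hat v_b-v^\circ$ are independent. For a batch of repetition $r$ and any support $S$,*
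$$\mathbb E\langle a,\nu_b\rangle^2\le\sigma^2k\|a\|^2\quad(a\in V),\tag{5}$$
$$\mathbb E\langle a,(\mathbf I-\boldsymbol\Pi)\nu_b\rangle^2\le\sigma^2\langle a,\mathbf M_{i,u}a\rangle\quad(a\in V_i,\ i\in J_u^r).\tag{6}$$

*Proof.* Different rounds use independent probes and noise. Rewards have second moment at most $5$, so
$$\operatorname{Var}\langle a,\hat v_b\rangle\le5\sum_i\frac{a_i^\top\mathbf G_i\mathbf G_{b,i}^{-1}\mathbf G_ia_i}{\pi_i^r}\le10\sum_i\frac{\|a_i\|^2}{\pi_i^r}.$$
The bias $\mathbb E\hat v_{b,i}-v_i^*=-\mathbf G_{b,i}^{-1}v_i^*/K$ has squared norm at most $4/K$. Lemma 6 then gives $\|\mathbb E\nu_b\|\le3$. As $\pi_i^r\le1$,
$$\mathbb E\langle a,\nu_b\rangle^2\le19\sum_i\|a_i\|^2/\pi_i^r .$$
Now $\pi_i^r\ge1/(2k)$ for every $i$, which proves (5). Also $\pi_i^r\ge1/(2Lu)$ for $i\in J_u^r$. The left side of (6) is thus at most
$$2\,\mathbb E\langle a,\nu_b\rangle^2+2\,\mathbb E\langle\boldsymbol\Pi a,\nu_b\rangle^2\le76Lu\|a\|^2+76k\|\boldsymbol\Pi a\|^2.\qquad∎$$

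**Lemma 8.** *With conditional probability at least $1-1/T$, the support $S^*$ survives, and every surviving $S$ has the following property. Put $e=(\mathbf I-\boldsymbol\Pi)v^\circ$. There are levels $u_1,\dots,u_K$ for which the decomposition*
$$e_i=e_i'+e_i'',\qquad e_i'=u_i\mathbf M_{i,u_i}^{-1}e_i,\qquad e_i''=k\boldsymbol\Pi_{ii}\mathbf M_{i,u_i}^{-1}e_i$$
*satisfies:*

1. *$\|e'\|^2\le400\sigma^2KL\sqrt q$.*
2. *$|\langle\phi_i(c),e_i''\rangle|\le10\sigma s_i(c)$ for every $i$ and every validation context $c$.*

*Proof.* For each test, let $\mu$ be its input with $\hat e_b$ replaced by $e$. By Lemmas 6 and 7, every test that is run satisfies the hypotheses of Lemma 11. For pointwise tests, this uses
$$(k\boldsymbol\Pi_{ii})\mathbf M_{i,u}^{-1}(k\boldsymbol\Pi_{ii})\preceq k\boldsymbol\Pi_{ii}.$$
Call a test *strong* if $\langle\mu,\mathbf Q\mu\rangle\ge100\sqrt m$. This notion does not depend on the sets $J_u^r$.

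*The true support.* If $S=S^*$, then $e=0$. For a fixed $S'$, a repetition runs at most $1+LK(n+1)$ tests. For large $C_0$, it objects with probability at most $1/100$. By Hoeffding's inequality, $S'$ causes $S^*$ to be discarded with probability at most $e^{-H/8}$.

*Other supports.* Fix $S$ and take $S'=S^*$. Call arm $i$ *visible at level $u$* if its local test or one of its pointwise tests at that level is strong. Suppose that the global test is strong, or that at least $K/u$ arms are visible at some level $u$. In the latter case, $J_u^r$ contains a visible arm with probability at least $1-1/\mathrm e$. In both cases, each repetition objects with probability at least $0.6$. So $S$ survives with probability at most $e^{-H/8}$.

A union bound costs at most $2p^{d_2}e^{-H/8}\le1/T$. Outside this event, the global test of a surviving $S$ is not strong, and fewer than $K/u$ arms are visible at each level $u$.

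*Consequences.* Both $F_S$ and $F_{S^*}$ lie in $W+U$, and $e\perp W$. Hence $e\in E$, and the bound on the global test reads
$$\|\mathbf P_U^\perp e\|^2\le100\sigma^2k\sqrt q.\tag{7}$$
No arm is visible at the top level. Let $u_i$ be the smallest level at which arm $i$ is not visible. The second claim follows at once. (If $s_i(c)=0$, both of its sides vanish.) An arm with $u_i=2u$ is visible at level $u$, so
$$\sum_iu_i\le K+\sum_u2u\cdot\frac Ku\le3KL.\tag{8}$$

Write $\mathbf M=\mathbf M_{i,u_i}\succeq u_i\mathbf I$. The projection of $\mathbf M^{-1/2}e_i$ onto $\mathbf M^{-1/2}U_i$ has squared norm at most $100\sigma^2\sqrt q$. Its squared distance from that subspace is at most $\|\mathbf P_{U_i}^\perp e_i\|^2/u_i$. Therefore
$$\|e_i'\|^2\le u_i\|\mathbf M^{-1/2}e_i\|^2\le100\sigma^2u_i\sqrt q+\|\mathbf P_{U_i}^\perp e_i\|^2 .$$
Summing over $i$ and using (7) and (8) proves the first claim. ∎

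**Proof of Lemma 4.** We first extend the second claim of Lemma 8 to a fresh context. Given the first $n$ contexts, each triple $(S,i,u)$ determines a fixed set
$$\big\{c:\ |\langle\phi_i(c),k\boldsymbol\Pi_{ii}\mathbf M_{i,u}^{-1}e_i\rangle|>10\sigma s_i(c)\big\}.$$
A set of mass at least $H/n$ misses all validation contexts with probability at most $e^{-H}$. There are at most $p^{d_2}KL$ triples. With probability at least $1-1/T$, every such set that is missed has mass below $H/n$. The second claim for $\hat S$ then holds at the fresh context for all arms, except with probability $KH/n$.

Next, take $\boldsymbol\Pi=\mathbf P_{F_{\hat S}}$. Repetition $0$ is conditionally independent of $\hat S$. By (5), each value in the median of *Step 6* is within $2\sigma s_i(c)$ of $\langle\phi_i(c),\boldsymbol\Pi v^\circ\rangle$ with probability at least $3/4$. The medians satisfy this bound for all arms, except with probability $Ke^{-B/4}\le1/T$.

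Let $\mathcal G$ be the intersection of these events, the events of Lemmas 5 and 8, and $\{c\notin O\}$. This gives part 3. On $\mathcal G$, set
$$g_i=\langle\phi_i(c),\,e'+v^*-v^\circ\rangle,$$
and set $g_i=0$ elsewhere. Since $v^*=\boldsymbol\Pi v^\circ+e''+(e'+v^*-v^\circ)$, part 1 follows.

By (4) and Lemmas 6 and 8,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\omega_ig_i^2\Big]\le\frac{CN\sigma^2KL\sqrt q}n .$$
For an orthonormal basis $(a^j)$ of $F_{\hat S}$, we have $s_i(c)^2/k=\sum_j(y_i(c)^\top a_i^j)^2$. Applying (4) to each of the at most $2d$ basis vectors gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\omega_iw_i^2/k\Big]\le\frac{CN\sigma^2d}n .$$
Finally, $N\le Cd_2\ell^2$, $L\le C\ell$ and $K\sqrt q\le C\ell\,(K(d_1d_2)^{1/4}+d)$. This proves part 2. ∎

## B Analysis of the Lower Bound

### B.1 Proofs of Theorem 2 and Corollary 3

We use a search problem with integer parameters $(K_0,h,m)$, where $1\le K_0\le K$. The context $(l,g)$ is uniform on $[h]\times\{\pm m^{-1/2}\}^m$. Each *block* $l$ has a hidden arm $I_l$, uniform on $[K_0]$, and a hidden vector $\vartheta_l\sim\mathcal N(0,\tau^2\mathbf I_m)$. These are all independent. Arm $I_l$ has mean $\langle g,\vartheta_l\rangle$, all other arms have mean zero, and the noise is standard Gaussian.

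**Lemma 9.** *If $T\ge K_0hm$, there is a choice of $\tau$ with*
$$\frac{K_0h\sqrt m}{CT\sqrt{\log(2T)}}\le\tau^2\le\frac{K_0h\sqrt m}T$$
*for which every algorithm has Bayesian regret at least $\tau T/10$.*

We realize this problem in three ways, one for each term of Theorem 2. Unspecified features and coefficients are zero. The features never depend on the hidden variables.

**The term $d_1$.** Take $(K_0,h,m)=(1,d_1,1)$. Put $g$ in coordinate $l$ of $x_1$, and set $\theta_l^*=\vartheta_l$.

**The term $Kd_2$.** Take $(K_0,h,m)=(K,d_2,1)$. Put $g$ in coordinate $l$ of every $z_i$, and set $\beta^*_{I_l,l}=\vartheta_l$.

**The term $Kd_1^{1/4}d_2^{3/4}$.** We may assume $d_1\ge4d_2$, since otherwise this term is $O(Kd_2)$. Take $K_0=K$. If $d_2\ge\log_2K$, let $s=\lceil\log_2K\rceil$ and $h=\lfloor d_2/s\rfloor$. Otherwise $d_1\ge4K$, and we let $s=h=1$.

By Bertrand's postulate, there is a prime $m$ between $\frac12\sqrt{d_1/h}$ and $\sqrt{d_1/h}$. In both cases $m^{s+1}\ge K$. We can therefore give the arms distinct polynomials $P_1,\dots,P_K$ of degree at most $s$ over $\mathbb F_m$. Any two of them agree at no more than $s$ points.

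Index the coordinates of $g$ by $\mathbb F_m$, and let $\lambda=\sqrt{m/D}$. Index $hm^2\le d_1$ shared coordinates by $[h]\times\mathbb F_m^2$. Index $hKs\le p$ candidate coordinates by $[h]\times[K]\times[s]$. In context $(l,g)$, the features are as follows.

- For each $a\in\mathbb F_m$, coordinate $(l,a,P_i(a))$ of $x_i$ equals $\lambda g_a$.
- If $I\ne i$ and $a$ is the $j$-th point where $P_i$ and $P_I$ agree, coordinate $(l,I,j)$ of $z_i$ equals $\lambda g_a$.

The coefficients are as follows.

- Coordinate $(l,a,P_{I_l}(a))$ of $\theta^*$ equals $\vartheta_{l,a}/\lambda$.
- If $i\ne I_l$ and $a$ is the $j$-th point where $P_i$ and $P_{I_l}$ agree, coordinate $(l,I_l,j)$ of $\beta_i^*$ equals $-\vartheta_{l,a}/\lambda$.

Arm $I_l$ has mean $\langle g,\vartheta_l\rangle$. On every other arm, the shared term is $\sum_{a:P_i(a)=P_{I_l}(a)}g_a\vartheta_{l,a}$, and the arm-specific term cancels it exactly. All the $\beta_i^*$ are supported on the $hs\le d_2$ coordinates $(l,I_l,j)$. Moreover, $Kh\sqrt m=\tilde\Omega(Kd_1^{1/4}d_2^{3/4})$.

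**Boundedness.** All three constructions have $\|(x_i,z_i)\|_2\le1$ and $T\ge K_0hm$. The largest squared parameter norm has expectation at most $d_1\tau^2$, $d_2\tau^2$ and $Dh\tau^2$, respectively. Each of these is at most $Kd_2D^2/T\le1/400$. So Assumption 2 fails with prior probability at most $1/400$.

The regret of one round is at most $|\langle g,\vartheta_l\rangle|$, whose second moment is $\tau^2$. By Cauchy–Schwarz, inadmissible instances contribute at most $\tau T/20$ to the Bayesian regret. By Lemma 9, some admissible instance has regret at least $\tau T/20$. Taking the largest of the three bounds proves Theorem 2. ∎

**Proof of Corollary 3.** The upper bounds follow from Theorem 1, and the first lower bound is Theorem 2. For the unknown split problem, apply Theorem 2 with $Kd_2$ candidate features and $d_1-Kd_2\ge\max(4K,\,4d_1/5)$ shared features. Use the concatenation $(x_i,z_i)$, which has norm at most one, as the single feature vector. Padding the parameters with zeros preserves all mean rewards. ∎

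### B.2 Proof of Lemma 9

Let $n_0=\lceil100T/(hK_0)\rceil\ge m$. For a large universal constant $C_1$, set
$$\Lambda=\frac{C_1n_0\log(2T)}m,\qquad \tau^2=\frac1{100\sqrt{\Lambda n_0}} .$$
This $\tau$ lies in the stated range and satisfies $n_0\tau^2\le m/100$.

**The learner cannot select a concentrated design.** For a unit vector $a$, the variable $\sqrt m\langle g,a\rangle$ is $1$-subgaussian, so $\mathbb E\exp(m\langle g,a\rangle^2/4)\le\sqrt2$. Apply Markov's inequality, with a union bound over a $1/4$-net of size at most $9^m$ and over at most $(T+1)^{n_0}$ sets of rounds. With probability at least $0.99$,
$$\Big\|\sum_{t\in J}g_tg_t^\top\Big\|\le\Lambda\quad\text{for every }J\subseteq[T]\text{ with }|J|\le n_0.\tag{9}$$

**The hidden arm is rarely found.** Fix a block $l$. Let $\mathbb P_I$ be the Bayesian law given $I_l=I$. Let $\mathbb P_0$ be the law in which block $l$ has zero means and the other blocks are unchanged.

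Say that an *alarm for $I$* occurs at the first pull of $I$ in block $l$ that either is the $n_0$-th such pull, or would make the sum of $gg^\top$ over these pulls exceed $\Lambda$ in norm. Block $l$ has $T/h$ rounds in expectation. By Markov's inequality and (9),
$$\frac1{K_0}\sum_I\mathbb P_0(\text{alarm for }I)\le0.02 .$$

Stop the history at the alarm, before its reward is seen, or at time $T$ if there is no alarm. Let $\mathbf A=\sum g_tg_t^\top$ and $b=\sum r_tg_t$, both summed over the observed pulls of $I$ in block $l$. Integrating out $\vartheta_l$, the likelihood ratio of the stopped history is
$$\frac{d\mathbb P_I}{d\mathbb P_0}=\det(\mathbf I+\tau^2\mathbf A)^{-1/2}\exp\Big(\frac{\tau^2}2\,b^\top(\mathbf I+\tau^2\mathbf A)^{-1}b\Big).$$
Under $\mathbb P_0$, the vector $b$ is a stopped martingale, so $\mathbb E_0\|b\|^2=\mathbb E_0\operatorname{tr}\mathbf A\le n_0$. Also $\log\det(\mathbf I+\tau^2\mathbf A)\le\tau^2\operatorname{tr}\mathbf A$ and $(\mathbf I+\tau^2\mathbf A)^{-1}\succeq\mathbf I-\tau^2\mathbf A$. The terms of order $\tau^2$ cancel, and the stopped histories satisfy
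$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_I)\le\frac{\tau^4}2\,\mathbb E_0[b^\top\mathbf Ab]\le\frac{\tau^4\Lambda n_0}2=\frac1{20000}.$$
By Pinsker's inequality, the alarm for the true arm $I_l$ has Bayesian probability at most $0.025$.

**The learner earns little.** Let $\bar\vartheta$ be the posterior mean of $\vartheta_l$ given $I_l$ and the history, frozen at the alarm. It is a martingale that starts at zero. Each observed pull adds at most $\tau^4$ to its expected squared norm, so $\mathbb E\|\bar\vartheta\|^2\le n_0\tau^4$ at all times.

Consider any round, conditioned on its block being $l$. Its vector $g$ is independent of the past and of the hidden variables. Histories with no earlier alarm contribute at most
$$\mathbb E|\langle g,\bar\vartheta\rangle|\le\sqrt{n_0\tau^4/m}\le0.1\,\tau$$
to the learner's expected reward. By Cauchy–Schwarz, the other histories contribute at most $\tau\sqrt{0.025}<0.16\,\tau$. The best arm has expected reward
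$$\mathbb E\max(\langle g,\vartheta_l\rangle,0)=\tau/\sqrt{2\pi}>0.39\,\tau .$$
Every round therefore has Bayesian regret at least $\tau/10$. ∎

## C Concentration Results

**Lemma 10 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $\mathbf X_j$ be finitely many independent positive semidefinite $D\times D$ matrices with $\|\mathbf X_j\|\le\rho$ and $\sum_j\mathbb E\mathbf X_j=\mathbf I$. Then $\sum_j\mathbf X_j\succeq\mathbf I/2$ with probability at least $1-De^{-1/(8\rho)}$.*

A deterministic positive semidefinite summand of any norm is allowed, since it can be split into small equal pieces.

**Lemma 11.** *Let $a_b=\mu+\nu_b$, $b\in[2B]$, be independent, with $\mathbb E\langle a,\nu_b\rangle^2\le\|a\|^2$ for all $a$. Let $0\preceq\mathbf Q\preceq\mathbf I$ and $m\ge\max(1,\operatorname{tr}\mathbf Q)$.*

1. *If $\mu=0$, then $\mathrm{Test}(a_b,\mathbf Q,m)$ fires with probability at most $e^{-B/6}$.*
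2. *If $\langle\mu,\mathbf Q\mu\rangle\ge100\sqrt m$, it fires with probability at least $1-e^{-B/6}$.*

*Proof.* Put $A=\langle\mu,\mathbf Q\mu\rangle$. For the errors $\nu,\nu'$ of one pair, independence gives
$$\mathbb E\langle\nu,\mathbf Q\nu'\rangle^2\le\operatorname{tr}\mathbf Q^2\le m .$$
The terms $\langle\mu,\mathbf Q\nu\rangle$ and $\langle\mu,\mathbf Q\nu'\rangle$ each have second moment at most $A$.

If $\mu=0$, the product exceeds $4\sqrt m$ with probability at most $1/16$. If $A\ge100\sqrt m$, then with probability at least $13/16$ the product is at least
$$A-8\sqrt A-4\sqrt m>4\sqrt m .$$
Hoeffding's inequality over the $B$ independent pairs proves both claims. ∎
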